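# Exact Forward Scenario Selection in Fixed Dimension: Almost Linear Time for Random Scenarios and Polyhedral Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast forward selection algorithm of Heitsch and Römisch needs order $nN^2$ operations to select $n$ out of $N$ scenarios. We show that the same scenarios can be found much faster if the cost is a polyhedral norm in a fixed dimension $s$. For arbitrary prescribed probabilities, all $N$ steps together take $N\log^{O(1)}N$ expected operations if the scenarios are sampled from a log-concave density, or are arbitrary points of the unit cube perturbed by Gaussian noise of fixed variance. For the maximum norm and equally likely scenarios, we obtain the worst-case bounds $N^{4/3}$ for $s=2$ and $N^{2-2/s+1/s^2}$ for $s\ge3$, up to factors polylogarithmic in $N$ and in the ratio of the largest to the smallest distance. Under the orthogonal vectors hypothesis, the worst-case exponent of every exact algorithm tends to $2$ as $s\to\infty$.

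## 1 Introduction

Consider a convex stochastic program
$$\min_{\xi\in\Xi}\int f_0(\omega,\xi)\,P(d\omega),$$
where $P$ has distinct scenarios $\omega_1,\dots,\omega_N\in\mathbb R^s$ with probabilities $p_k>0$. If $f_0$ is Lipschitz continuous in $\omega$, uniformly in $\xi$, the effect of replacing $P$ by a smaller measure is controlled by the Kantorovich distance with cost $\|\omega-\tilde\omega\|$. This is the case $h\equiv1$ of the Fortet–Mourier costs in [3,5]. The least distance attainable after deleting the scenarios in an index set $J$ is
$$D_J=\sum_{k\in J}p_k\min_{j\notin J}\|\omega_k-\omega_j\|.$$
Minimizing $D_J$ for prescribed $\#J=N-n$ is NP-hard. *Forward selection* [3] instead retains $n$ scenarios one at a time, each time minimizing $D_J$ given the earlier choices. Heitsch and Römisch [5, Theorem 2.5 and Proposition 2.6] showed that their fast forward selection algorithm does this exactly with $\Theta(nN^2)$ operations.

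The same rule is the BUILD phase of $k$-medoids clustering, for which [16] also gives the bound $O(nN^2)$. Minoux's lazy evaluation [12] preserves the output and is fast in practice, but it does not improve the general worst-case bound (cf. [6]). Threshold methods [1] and constant-factor approximations [11,15] select other scenarios. There are also faster methods for a single step. Newling and Fleuret [13] solve the first step in expected time $O(N^{3/2})$ under distributional assumptions, and [2,20] treat the location of one facility under rectilinear distances.

In this paper we bound the work of the complete exact selection. The dimension $s$ is fixed throughout. A norm is *polyhedral* if it is the maximum of a fixed number $F$ of linear forms. Examples are the $\ell_1$-norm and the maximum norm used in the tests of [5].

In Section 2 we describe an exact algorithm for polyhedral norms. It needs $O(nN\log^FN)$ operations for every $P$.

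In Section 3 we consider the maximum norm and probabilities bounded below by a constant multiple of $1/N$. For $s\ge2$, all $N$ steps then take
$$N^{4/3}\quad(s=2),\qquad N^{2-2/s+1/s^2}\quad(s\ge3)$$
operations, up to factors polylogarithmic in $N$ and the distance ratio. For the Euclidean norm, equal probabilities and integer data we also obtain a subquadratic bound, but there each step is optimal only to a prescribed number of bits.

In Section 4 we allow any polyhedral norm and any probabilities that are fixed before the scenarios are drawn. The expected number of operations is $O(N\log^{s+F+3}N)$ for samples from any log-concave density. The same bound, multiplied by $\sigma^{-s-1}$, holds for Gaussian perturbations of size $\sigma\in[1/N,1]$ of arbitrary points in the unit cube. The latter is a smoothed analysis in the sense of [17].

In Section 5 we show that, under the orthogonal vectors hypothesis, no worst-case exponent below $2$ holds in all fixed dimensions.

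Lazy evaluation, the range searching structures and packing arguments by scale (cf. [4]) are known tools. The new ingredients are a rule that decides which updates to perform immediately, and the bounds on how often the steps can interfere with each other. Our constants grow at least exponentially with $s$. We do not treat nonconstant growth functions $h$, and we report no numerical tests.

## 2 Scenario Reduction

We first recall how the new probabilities are obtained ([3]; see [5, Theorem 2.1]).

**Theorem 2.1 (redistribution).** *The distance $D_J$ is attained by moving the probability of each deleted scenario to a nearest retained one.*

Let $X$ be the set of scenarios and write $p(x)$ for the probability of $x\in X$. Let $\Delta$ be the ratio of the largest to the smallest distance in $X$, and put $L=\log_2(2N\Delta)$. We denote closed balls by $B(z,\rho)$ and call the integer powers of $2$ *dyadic*. We count arithmetic operations and comparisons. Constants may depend on $s$ and on the norm.

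Let $u_1,u_2,\dots\in X$ be the selected scenarios. Put $d_1\equiv R$ with $R=1+2\max_{x\in X}\|x-\omega_1\|$, and $d_i(y)=\min_{j<i}\|y-u_j\|$ for $i\ge2$. The *cell* and the *gain* of $u\in X$ in Step $i$ are
$$V_i(u)=\{x\in X:\|x-u\|<d_i(x)\},\qquad g_i(u)=\sum_{x\in V_i(u)}p(x)\bigl(d_i(x)-\|x-u\|\bigr).$$
Retaining $u$ gives the distance $\sum_xp(x)d_i(x)-g_i(u)$. Hence the forward selection principle [5, (16)] reads
$$g_i(u_i)=G_i:=\max_{u\in X}g_i(u).\tag{1}$$
Ties are broken in favour of the smallest index. The functions $d_i$, $g_i$ and the numbers $G_i$ are nonincreasing in $i$.

Write $V_i=V_i(u_i)$ and $r_i=d_i(u_i)$. The scenarios in $V_i$ are *reassigned* in Step $i$. Given a parameter $\Lambda\in[1,\infty]$, we call the reassignment of $x$ *far* if $i\ge2$ and $d_i(x)\ge\Lambda r_i$, and *near* otherwise. The algorithm keeps upper bounds $\hat g(u)$ on the gains and passes only far reassignments on to them.

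**Algorithm 2.2 (partially lazy forward selection)**

**Step 0:** Set $d(x):=R$ and $\hat g(x):=g_1(x)$ for $x\in X$, and $z^{[0]}:=R$.

**Step i** $(1\le i\le n)$**:**

(a) Take the first scenario $u$ with largest $\hat g(u)$ and compute $g_i(u)$. If $g_i(u)<\hat g(u)$, make the *correction* $\hat g(u):=g_i(u)$ and repeat (a). Otherwise set $u_i:=u$, $z^{[i]}:=z^{[i-1]}-g_i(u)$ and $\hat g(u):=-\infty$.

(b) For each $x\in V_i$ whose reassignment is far, subtract $p(x)(d(x)-\|x-u_i\|)$ from $\hat g(u)$ for all $u$ with $\|x-u\|<\|x-u_i\|$.

(c) For each $x\in V_i$, set $d(x):=\|x-u_i\|$ and assign $x$ to $u_i$.

**Step n+1:** Redistribute according to the final assignment.

**Theorem 2.3.** *For every $\Lambda$, Algorithm 2.2 selects the same scenarios as fast forward selection with the same rule for ties. Moreover, $z^{[i]}=D_{J^{[i]}}$, where $J^{[i]}$ indexes the scenarios not selected in the first $i$ steps.*

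*Proof.* The amount subtracted in (b) is exactly the decrease of the term of $x$ in the gain of $u$. All other terms are nonincreasing. So $\hat g(u)\ge g_i(u)$ holds in Step $i$ for all unselected $u$.

Each scenario is corrected at most once in a step, so (a) terminates. It then gives
$$g_i(u_i)=\hat g(u_i)\ge\hat g(u)\ge g_i(u)$$
for all unselected $u$. If $g_i(u)=g_i(u_i)$, the two upper bounds coincide too, so $u_i$ has the smaller index. Finally, $z^{[i]}=\sum_xp(x)d_{i+1}(x)$ by induction. □

**Proposition 2.4.** *Let the norm be polyhedral and $\Lambda=\infty$. Then Algorithm 2.2 needs $O(\log^FN)$ operations per scenario, per correction and per reassignment. In particular, it needs $O(nN\log^FN)$ operations for every $P$. For the maximum norm and finite $\Lambda$, each far reassignment costs an additional $O(N^{1-1/s}+\log N)$ operations.*

*Proof.* Dynamic range trees [18] store weighted points of $\mathbb R^F$. They support insertions, deletions and sums over orthants in time $O(\log^FN)$. They list the points of an orthant in the same time plus the size of the output.

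Let $\|y\|=\max_{f\le F}\langle e_f,y\rangle$. For each $f$, represent $x\in X$ by the point with coordinates $\langle e_f-e_{f'},x\rangle$, $f'\ne f$, and $\langle e_f,x\rangle-d(x)$. Give it the two weights $p(x)$ and $p(x)(d(x)-\langle e_f,x\rangle)$.

The scenarios $x\in V_i(u)$ for which $f$ is the first index attaining $\|x-u\|$ are those in an orthant determined by $u$. Their contribution to $g_i(u)$ is the second weight sum plus $\langle e_f,u\rangle$ times the first. This gives the gains and the sets $V_i$. A reassignment changes one point in each of the $F$ trees. Each step has at most $N$ corrections and $N$ reassignments.

We keep the numbers $\hat g(u)$ at the leaves of a balanced kd-tree on $X$. Each node stores an additive offset for its subtree and the best entry of that subtree. Changing one entry takes $O(\log N)$ operations. For the maximum norm, (b) adds a constant on an axis-parallel cube, which affects $O(N^{1-1/s}+\log N)$ nodes [7]. □

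It remains to count corrections and reassignments. We use the standard fact that a ball of radius $\rho$ contains at most $(1+2\rho/\varepsilon)^s$ points with mutual distances at least $\varepsilon$. For $i\ge2$ we also have
$$d_i(x)-\|x-u\|\le d_i(u)<2d_i(x)\qquad(x\in V_i(u)),\tag{2}$$
$$\|u_i-u_j\|\ge r_i\qquad(j<i),\tag{3}$$
$$P(B(z,\rho))\,\bigl(d_i(z)-3\rho\bigr)\le G_i\qquad(z\in\mathbb R^s,\ \rho\ge0).\tag{4}$$
The first two follow from the definitions and the triangle inequality. For (4), consider the gain of any scenario in $B(z,\rho)$. This inequality is a discrete relative of the micro-macro inequality of greedy quantization [9].

**Lemma 2.5.** *Let $K=8\cdot17^s$. For every norm, $i\ge2$, $u\in X$ and $\rho>0$,*
$$P(\{x\in V_i(u):d_i(x)\ge\rho\})\le KG_i/\rho.\tag{5}$$
*The set $U_i=\{x\in V_i:d_i(x)<4Kr_i\}$ lies in $B(u_i,4Kr_i)$ and contributes at least $3G_i/4$ to $g_i(u_i)$. In particular, $P(U_i)\ge3G_i/(4r_i)$.*

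*Proof.* The scenarios $x\in V_i(u)$ with $\rho\le d_i(x)<2\rho$ lie in $B(u,2\rho)$. They are covered by at most $17^s$ balls of radius $\rho/4$ centred at some of them. By (4), each such ball has probability at most $4G_i/\rho$. Summing over $\rho,2\rho,4\rho,\dots$ gives (5).

By (2), each $x\in V_i$ contributes at most $p(x)r_i$ to $g_i(u_i)$. By (5), $V_i\setminus U_i$ therefore contributes at most $G_i/4$. The remaining claims follow. □

## 3 Worst-case complexity

In this section we assume that $p(x)\ge1/(\kappa N)$ for all $x$, where $\kappa\ge1$ is fixed. Constants may depend on $\kappa$. The two lemmas hold for every norm.

**Lemma 3.1.** *For every $\rho>0$, the sum of $G_i$ over the steps $i\ge2$ with $r_i\in(\rho/2,\rho]$ is at most $6K\rho$. There are $O(NL)$ reassignments, and $O(NL/\Lambda)$ of them are far.*

*Proof.* The quantity $\sum_xp(x)\min\{d_i(x),4K\rho\}$ lies in $[0,4K\rho]$ and is nonincreasing in $i$. By Lemma 2.5 it drops by at least $3G_i/4$ in each of the steps in question. This proves the first claim.

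Summing over the $O(L)$ relevant dyadic values of $\rho$ gives $\sum_{i\ge2}G_i/r_i=O(L)$. By (2) and (5), Step $i\ge2$ has at most $2\kappa KNG_i/r_i$ reassignments and at most $\kappa KNG_i/(\Lambda r_i)$ far ones. □

A *phase* consists of the steps $i\ge2$ with $G_i\in(G/2,G]$ for one dyadic number $G$. There are $O(L)$ phases. Fix $u\in X$ and dyadic numbers $\rho,\delta$. We say that Step $i$ has *type* $(\rho,\delta)$ with *witness* $x$ if
$$r_i\in(\rho/2,\rho],\qquad x\in V_i\cap V_i(u),\qquad d_i(x)\in(\delta/2,\delta].$$
By (2) this forces $\rho<4\delta$. At most $O(L^2)$ types occur.

**Lemma 3.2.** *A phase contains $O(\min\{\rho/G,\ (\delta/\rho)^{s-1}\})$ steps of type $(\rho,\delta)$.*

*Proof.* The bound $O(\rho/G)$ follows from Lemma 3.1.

For the second bound, let $a$ be the first step of the phase, and let $i$ have the given type. Lemma 2.5 gives $P(B(u_i,4K\rho))\ge G/(3\rho)$. Applying (4) in Step $a$ yields
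$$d_a(u_i)\le13K\rho.\tag{6}$$

Choose a witness $x_i$, and let $O_i$ be the open ball with centre $x_i$ and radius $d_i(x_i)$. It contains $u_i$, but no scenario selected before Step $a$. The witnesses lie in $B(u,\delta)$, which is covered by $17^s$ balls of radius $\delta/8$. So it suffices to count the steps whose witnesses lie in one ball $B(z,\delta/8)$.

For these steps, $B(z,\delta/4)\subset O_i\subset B(z,2\delta)$. By convexity, the union $O$ of the sets $O_i$ satisfies
$$B\bigl(y+t(z-y),\,t\delta/4\bigr)\subset O\qquad(y\in O,\ 0\le t\le1).\tag{7}$$
Apply (7) with $y=u_i$ and $t=\rho/(8\delta)<1/2$. We obtain one ball of radius $\rho/32$ inside $O$ for each step. These balls are disjoint by (3), and $d_a<14K\rho$ on them by (6).

Now put $t=60K\rho/\delta$. If $t<1$, then (7) shows that $O_t=\{y+t(z-y):y\in O\}$ is contained in $O$ and that $d_a\ge15K\rho$ on $O_t$. Hence the small balls lie in $O\setminus O_t$, which has volume
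$$(1-(1-t)^s)\operatorname{vol}O\le st\operatorname{vol}O.$$
If $t\ge1$, their total volume is trivially at most $st\operatorname{vol}O$. In both cases their number is at most $st(64\delta/\rho)^s=O((\delta/\rho)^{s-1})$. □

**Theorem 3.3 (worst case).** *Let the cost be the maximum norm on $\mathbb R^s$ and let $p(x)\ge1/(\kappa N)$ for all $x$. With $\Lambda=N^{(s-1)/s^2}$, Algorithm 2.2 performs all $N$ steps of forward selection in $O(N^{1+\gamma}L^{2s+3})$ operations, where*
$$\gamma=\max\Bigl\{\Bigl(1-\frac1s\Bigr)^2,\ \frac{s-1}{2s-1}\Bigr\}.$$
*Thus $1+\gamma$ equals $1$ for $s=1$, $4/3$ for $s=2$, and $2-2/s+1/s^2$ for $s\ge3$.*

*Proof.* Fix $u$. The number of its corrections is at most the number of steps in which its gain drops by more than the amount subtracted in (b). Apart from Step 1, every such step has a witness $x$ of one of two kinds:

1. The reassignment of $x$ is near.
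2. The scenario $x$ leaves the cell of $u$, that is, $x\notin V_{i+1}(u)$.

Fix a phase with first step $a$, and a type $(\rho,\delta)$. A witness of the first kind forces $\delta<2\Lambda\rho$. By Lemma 3.2, this accounts for $O(\Lambda^{s-1})$ steps.

Let $\nu$ be the number of steps with a witness of the second kind. These witnesses are distinct, since cells only shrink. They belong to $V_a(u)$ and satisfy $d_a(x)>\delta/2$. Hence (5) and Lemma 3.2 give
$$\nu=O(NG/\delta),\qquad\nu=O(\rho/G),\qquad\nu=O((\delta/\rho)^{s-1}).$$
Raise the first two bounds to the power $s-1$ and multiply all three. The result is $\nu^{2s-1}=O(N^{s-1})$.

Summing over phases, types and scenarios gives $O(N^{1+\gamma}L^3)$ corrections. By Lemma 3.1 and Proposition 2.4, the far reassignments cost
$$O\bigl(NL\Lambda^{-1}(N^{1-1/s}+\log N)\bigr)=O(N^{1+\gamma}L^2)$$
additional operations. Proposition 2.4 with $F=2s$ completes the proof. □

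For the Euclidean norm, gains are sums of square roots. Here we count square roots as operations, and we prove only a finite-precision statement.

**Proposition 3.4 (Euclidean norm).** *Let the cost be the Euclidean norm, $p\equiv1/N$ and $X\subset\{1,\dots,2^b\}^s$. A sequence $u_1,\dots,u_N$ with $g_i(u_i)\ge G_i-2^{-b}/N$ for all $i$ can be computed in $N^{2-1/((s+1)(s+2))}\,b^{O(1)}$ operations.*

*Proof.* We have $L=O(b)$, and we may take $R$ to be an integer. Partition trees [10] preprocess $m$ weighted points of $\mathbb R^{s+2}$ in time $O(m\log m)$. They return the weight sum over an intersection of three halfspaces in time $m^{1-1/(s+2)}\log^{O(1)}m$. They list the points in it in the same time plus the size of the output.

Given $Y\subset X$ and radii $\delta(x)\le R$, lift $x\in Y$ to $(x,\|x\|^2,\delta(x)^2)$. For $u\in X$, the conditions
$$\|x-u\|<\delta(x),\qquad2^j\le\|x-u\|^2<2^{j+1}$$
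become linear. The term $x=u$ is treated separately. On each of the $O(b)$ ranges, replace the square root by its Taylor polynomial of degree $O(b)$ at $3\cdot2^{j-1}$. Use $\delta(x)$ and the monomials in $x$ as weights. After $\#Y\,b^{O(1)}$ preprocessing operations, we can then evaluate
$$\frac1N\sum_{x\in Y}(\delta(x)-\|x-u\|)_+$$
with error at most $2^{-b}/(8N^2)$ in $T=N^{1-1/(s+2)}b^{O(1)}$ operations.

We keep approximations of all gains in a heap and always select the largest. The gains for Steps 1 and 2 are computed by such sums. Afterwards, each far reassignment is applied directly to all $N$ gains. The near reassignments of Step $i$ affect only scenarios $u\in B(u_i,2\Lambda r_i)$. We list these scenarios and update each by two sums, one with the old radii and one with the new.

Each gain accumulates an error of at most $2^{-b}/(2N)$, so the stated accuracy holds. In particular, $g_i(u_i)\ge G_i/2$ for $i\ge2$. Thus $U_i$ still contributes at least $G_i/4$, and Lemma 3.1 remains valid with three times the constant. By (3), each $u$ lies in $O(\Lambda^sL)$ of the balls $B(u_i,2\Lambda r_i)$.

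To find $V_i$, we use a partition tree for $X$ with $\delta=d$, rebuilt whenever $\sqrt N$ reassignments have accumulated. It reports $V_i$ and at most $\sqrt N$ further scenarios. The total cost is
$$\bigl(N^2/\Lambda+N\Lambda^sT+N^{3/2}\bigr)b^{O(1)}.$$
Taking $\Lambda=N^{1/((s+1)(s+2))}$ proves the claim. □

## 4 Sampled and perturbed scenarios

We now drop all restrictions on the sizes of the probabilities. For $\tau\ge0$, let $n_\tau(A)$ be the number of scenarios $x\in A$ with $p(x)>\tau$. For an integer $\lambda\ge1$, we call $P$ *$\lambda$-regular* if
$$n_\tau\Bigl(B\bigl(y+\tfrac{x-y}{\lambda},\rho\bigr)\Bigr)\ge\frac{n_\tau(B(y,\rho))-\lambda}{8}\tag{8}$$
for all $x,y\in X$, all dyadic $\rho$ and all $\tau\ge0$. In words, a ball keeps a fixed fraction of its scenarios, up to $\lambda$ exceptions, when it is moved slightly towards another scenario.

**Proposition 4.1.** *Let the norm be arbitrary and let $P$ be $\lambda$-regular. For each $u\in X$, there are only $O(\lambda^{s+1}L^2)$ steps with $V_i\cap V_i(u)\ne\emptyset$.*

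*Proof.* For such a step $i\ge2$, choose $x\in V_i\cap V_i(u)$ and a dyadic $\rho$ with
$$8\lambda\rho\le d_i(x)<16\lambda\rho.$$
Then $u_i\in B(u,32\lambda\rho)$. Only $O(L)$ values of $\rho$ occur, and we fix one of them. By (3), at most $O(\lambda^s)$ of the corresponding steps have $r_i\ge\rho/(8K)$.

Consider the other steps. Among their points $u_i$, choose a maximal subset $Y$ with mutual distances at least $\rho/2$. It has $O(\lambda^s)$ elements. Attach each step to some $y\in Y$ with $\|u_i-y\|\le\rho/2$. By Lemma 2.5, $U_i\subset B(y,\rho)$.

Let $T_y$ consist of the $\lambda$ most probable scenarios in $B(y,\rho)$, or of all of them if there are fewer. This set does not depend on the step. We show that it provides half of the gain of every step attached to $y$.

Put $z=y+(x-y)/\lambda$. Since $\|x-y\|\le d_i(x)+\rho/2$, we have
$$d_i(z)\ge d_i(x)-(1-1/\lambda)\|x-y\|\ge d_i(x)/\lambda-\rho/2\ge7\rho.$$
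Hence (4) gives $P(B(z,\rho))\le G_i/(4\rho)$. Integrating (8) over $\tau$ yields
$$P(B(y,\rho)\setminus T_y)=\int_0^\infty\bigl(n_\tau(B(y,\rho))-\lambda\bigr)_+\,d\tau\le8P(B(z,\rho))\le2G_i/\rho.$$
By (2), the set $U_i\setminus T_y$ contributes at most $2G_ir_i/\rho\le G_i/4$ to $g_i(u_i)$. So $T_y$ contributes at least $G_i/2$.

Every scenario $w$ satisfies $p(w)d_i(w)\le G_i$, by (4) with radius $0$. Therefore
$$\sum_{w\in T_y,\ d_i(w)>0}\Bigl(1-\frac{d_{i+1}(w)}{d_i(w)}\Bigr)\ge\frac12.$$
For a fixed $w$, the sum of these terms over all $i\ge2$ is at most $1+\ln\Delta$. Indeed, $1-t\le\ln(1/t)$, and $d_i(w)$ drops to zero only once. Thus at most $2\lambda(1+\ln\Delta)$ steps are attached to $y$. Summing over $y$ and $\rho$ proves the claim. □

**Theorem 4.2 (almost linear time).** *Let the norm be polyhedral, let $N\ge3$, and let $p_1,\dots,p_N$ be arbitrary prescribed probabilities. Let the scenarios be independent.*

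(i) *If they have a common log-concave density, then Algorithm 2.2 with $\Lambda=\infty$ performs all $N$ steps of forward selection in $O(N\log^{s+F+3}N)$ operations.*

(ii) *If $\omega_k=a_k+\sigma\xi_k$ with arbitrary $a_k\in[0,1]^s$, standard Gaussian vectors $\xi_k$ and $1/N\le\sigma\le1$, then it needs $O(\sigma^{-s-1}N\log^{s+F+3}N)$ operations.*

*Both bounds hold with probability $1-O(N^{-2})$ and in expectation. The constants depend only on $s$ and the norm. The output is exact for every realization.*

*Proof.* Let $\mu_k$ be the law of $\omega_k$. Take $\lambda=\lceil C\ln N\rceil$ in case (i) and $\lambda=\lceil C\sigma^{-1}\ln N\rceil$ in case (ii), with $C$ sufficiently large. For $x,y\in X$ write $z=y+(x-y)/\lambda$.

We first show that two properties hold with probability $1-O(N^{-2})$. The first is that all distances lie in a deterministic interval $[\alpha,\alpha']$ with $\alpha'/\alpha=N^{O(1)}$. The second is that
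$$\mu_k(B(z,\rho))\ge\tfrac12\bigl(\mu_k(B(y,\rho))-1/N\bigr)\qquad(x,y\in X,\ \rho\ge\alpha,\ 1\le k\le N).\tag{9}$$

*Case (i).* Let $\mu$ be the common law, and let $\varsigma$ be the largest standard deviation of a coordinate. By Chebyshev's inequality, all scenarios lie in the cube of half-side $\varsigma N^2$ around the mean, except with probability $O(N^{-3})$.

A coordinate with standard deviation $\varsigma$ has a log-concave density [14], and this density is bounded by $1/\varsigma$ [8, Lemma 5.5]. Hence, except with probability $O(N^{-2})$, all distances exceed a number $\alpha$ that is a constant multiple of $\varsigma N^{-4}$.

Divide the cube into $M=N^{O(1)}$ parts of diameter at most $\alpha$. The parts of measure less than $N^{-3}/M$ have total measure at most $N^{-3}$. So, except with probability $O(N^{-2})$, we have $\mu(B(x,\alpha))\ge N^{-3}/M$ for all $x\in X$.

The ball $B(z,\rho)$ is the convex combination of $B(y,\rho)$ and $B(x,\rho)$ with weights $1-1/\lambda$ and $1/\lambda$. Prékopa's inequality [14] now gives
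$$\mu(B(z,\rho))\ge\mu(B(y,\rho))^{1-1/\lambda}\mu(B(x,\rho))^{1/\lambda}\ge\tfrac12\mu(B(y,\rho)).$$

*Case (ii).* Except with probability $O(N^{-2})$, all Euclidean distances lie between $\sigma N^{-4}$ and $O(\sqrt{\ln N})$. Then $e=(z-y)/\sigma$ has Euclidean length $|e|\le1/(4\sqrt{\ln N})$.

For every fixed vector $e$ of this size and every Borel set $A$,
$$\mu_k(A+\sigma e)=\mathbb E\bigl[\mathbf 1_A(a_k+\sigma\xi)\exp(-\langle\xi,e\rangle-|e|^2/2)\bigr],$$
where $\xi$ is standard Gaussian. We have $\langle\xi,e\rangle\le|e|\sqrt{2\ln N}$ outside an event of probability at most $1/N$. Where this holds, the exponential is at least $1/2$. This proves (9).

*Regularity.* Condition (8) is automatic if $\rho$ is smaller than all distances or at least the diameter of $X$. Fix the indices of $x$ and $y$, a dyadic $\rho\in[\alpha,\alpha']$, and one of the at most $N$ nonempty index sets $I=\{k:p_k>\tau\}$. Put $\nu=\sum_{k\in I}\mu_k$, $B=B(y,\rho)$ and $B'=B(z,\rho)$.

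A sum $Z$ of independent indicators satisfies $Z\le2\mathbb EZ+t$ except with probability $e^{-t}$. The same holds for $Z\ge\mathbb EZ/2-t$. Condition on $x$ and $y$, and take $t=6\ln N$. Except with probability $2N^{-6}$, we get
$$n_\tau(B)\le2\nu(B)+t+2,\qquad n_\tau(B')\ge\nu(B')/2-t-1.$$
By (9), $\nu(B')\ge(\nu(B)-1)/2$. Together these inequalities give
$$n_\tau(B')\ge\bigl(n_\tau(B)-9t-12\bigr)/8,$$
which implies (8). There are $O(N^3\log N)$ choices of $x,y,\rho,I$. So with probability $1-O(N^{-2})$, the measure $P$ is $\lambda$-regular and $L=O(\log N)$.

*Operations.* A step can change the gain of $u$, or reassign $u$, only if $V_i\cap V_i(u)\neq\emptyset$. Proposition 4.1 therefore bounds the number of corrections and reassignments by $O(N\lambda^{s+1}L^2)$. Proposition 2.4 gives the stated bounds. On the exceptional event the work is $O(N^2\log^FN)$, so they also hold in expectation. □

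## 5 Hard instances

The orthogonal vectors problem asks whether two lists of $M$ binary vectors of length $\ell=c_0\lceil\log_2M\rceil$ contain an orthogonal pair with one vector from each list. The *orthogonal vectors hypothesis* states that for every $\varepsilon>0$ there is an integer $c_0$ for which this cannot be decided in time $O(M^{2-\varepsilon})$. It follows from the strong exponential time hypothesis [19].

**Proposition 5.1.** *Assume the orthogonal vectors hypothesis. For every $\varepsilon\in(0,1)$ there is a dimension $s$ in which forward selection cannot be performed in time $O(N^{2-\varepsilon})$. This holds for the maximum norm, equally likely scenarios with rational coordinates of $O(\log N)$ bits, and any rule for ties.*

*Proof.* Let the lists be $a^1,\dots,a^M$ and $b^1,\dots,b^M$, and put $b^{M+1}=0$. Fix an integer $q\ge16/\varepsilon$. After padding with zeros, split each vector into $m=c_0q$ blocks of equal length. Each block takes one of $A=O(M^{1/q})$ values, which we number $1,\dots,A$. Inner products of blocks refer to their bit strings.

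Put $\Gamma=\ell+1$, $\Theta=(M+2)\Gamma$, and
$$\varphi(0,j,\alpha)=0,\qquad\varphi(t,j,\alpha)=t\Gamma+\langle\alpha,b^t_j\rangle\quad(1\le t\le M+1),$$
$$\theta_0=m\Theta+\tfrac12,\qquad\theta_t=m(\Theta-t\Gamma)-\tfrac12\quad(1\le t\le M).$$
The numbers $\varphi(t,j,\alpha)$ increase with $t$ and are less than $\Theta$.

*Construction.* We first use integer weights in place of probabilities. There is one *site* for each triple $(t,j,\alpha)$ with $t\ge1$, and one for each vector $a$ of the first list. This makes $n_0=(M+1)mA+M$ sites. Put
$$k=\lceil n_0^{1/q}\rceil,\qquad H=22kmA,\qquad\eta=1/(4mA\Theta).$$
A site consists of an *anchor* of weight $4H$ and a *satellite* of weight $H$. They lie in dimension $s=q+1+2m$, with the following coordinates.

- The first $q$ coordinates are common to both. They form a point of $\{2,4,\dots,2k\}^q$ that differs from site to site.
- The next coordinate is $-1$ for the anchor and $\eta o/H$ for the satellite. Here $o=\theta_{t-1}-\varphi(t,j,\alpha)+\varphi(t-1,j,\alpha)$ for the site $(t,j,\alpha)$, and $o=0$ for the site $a$. In all cases $0\le o\le m\Theta$.
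- Each block has two coordinates. *Height $\varphi$ at position $\alpha$* means that they equal $\eta(\varphi\pm\Theta\alpha)$. The site $(t,j,\alpha)$ has position $\alpha$ in block $j$, and its satellite has height $\varphi(t,j,\alpha)$ there. The site $a$ has position $a_j$ in every block $j$, and its satellite has height $\Theta$ in every block. Anchors have height $0$. In unused blocks, height and position are $0$.

Finally, for each pair $(j,\alpha)$ there is a *probe* of weight $1$. Its coordinates in block $j$ are $10k\pm\eta\Theta\alpha$, and all its other coordinates are $0$.

An anchor and its satellite are at distance $1+\eta o/H\in[1,2]$. The distance between points of different sites depends only on the sites and lies in $[2,2k]$. The probe $(j,\alpha)$ is at distance
$$10k-\eta\varphi+\eta\Theta|\alpha-\alpha'|\in[9k,11k]$$
from a site point with height $\varphi$ at position $\alpha'$ in block $j$. So all probes together cost at most $H/2$ once a site point has been selected.

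*The anchors are selected first.* As long as a site has no selected point, its anchor is better than its satellite by at least $3H-H/2$. In Step 1, a probe costs at least $9k\cdot5Hn_0$, while an anchor costs at most $2k\cdot5Hn_0+H/2$. In the subsequent steps, an unselected anchor gains at least $8H$. A satellite whose anchor is selected gains at most $5H/2$, and a probe gains at most $H/2$. Thus the first $n_0$ steps select the anchors. Each probe is then at distance $10k$ from the selected set.

*The satellites are selected in rounds.* From now on, a satellite gains only from itself and from probes at its own positions. Write its gain as $H+\eta E$. Suppose that all satellites $(t',j,\alpha)$ with $t'<t$ have been selected, together with some but not all of those with $t'=t$, possibly none. Then:

- An unselected satellite $(t,j,\alpha)$ has $E=\theta_{t-1}$.
- A satellite $(t',j,\alpha)$ with $t'>t$ has
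$$E\le\theta_{t'-1}+\varphi(t'-1,j,\alpha)-\varphi(t-1,j,\alpha)\le\theta_{t-1}-(m-1)(t'-t)\Gamma+\ell\le\theta_{t-1}-1.$$
- At the start of round $t$, the satellite $a$ has $E=\theta_0-\frac12$ if $t=1$, and $E=\theta_{t-1}+\frac12-\langle a,b^{t-1}\rangle$ if $t\ge2$. This value does not increase during the round.

So round $t$ is completed unless $t\ge2$ and some $a$ is orthogonal to $b^{t-1}$. In that case the satellite of such a vector is selected at the start of the round. Hence an orthogonal pair exists if and only if a satellite $a$ appears among the first $n_0+(M+1)mA$ selections.

*Equal probabilities.* The total weight is $N=5Hn_0+mA=O(M^{1+4/q})$. Replace each point of weight $w$ by $w$ distinct points within distance $\eta/(10N)$ of it. This changes the unnormalized cost of any selected set by at most $\eta/5$. Every comparison used above has margin at least $\eta/2$, so the conclusion is unchanged. The coordinates need $O(\log N)$ bits.

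An $O(N^{2-\varepsilon})$ algorithm in every fixed dimension would thus solve the orthogonal vectors problem in time $O(M^{2-\varepsilon/2})$ for every $c_0$. This contradicts the hypothesis. □

These instances have $\Delta=N^{O(1)}$. Under the hypothesis, the exponent in Theorem 3.3 must therefore tend to $2$, and Theorem 4.2 has no worst-case counterpart in large fixed dimension. We do not determine the optimal exponent for a given $s\ge2$.
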